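# Gradient Descent Overfits Separable Multi-Output Data: The Price of Loss Geometry Is $k^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unregularized gradient descent (GD) on separable data when each example has $k$ labels, all predicted by one linear model with shared weights. A loss averaged over the outputs has a Euclidean geometry, for which uniform convergence pays a factor of $k$. We determine what GD itself pays. For exponentially tailed losses, its classification error after any number $T$ of steps on $n$ examples with margin $\gamma$ is $\widetilde O\big(1/(\gamma^2T)+k^{1/3}/(\gamma^2n)\big)$. The exponent $1/3$ is optimal for the ordinary cross-entropy. For every $n\le k^{1/3}/\operatorname{polylog}k$ we construct a noiseless separable distribution on which GD has error $\widetilde O(1/n)$ after $n$ steps, and error at least $0.98$ at every step after the $k^3$-th. We also show that no argument using only the norm and the training margins of the solution can improve the exponent below $1$. The upper bound combines a leave-one-out argument with uniform convergence over whole trajectories. The lower bound forces GD to encode its training set with a locally decodable code.

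## 1 Introduction

Gradient descent on linearly separable data is the standard example of an algorithm that can be run for a long time, without regularization, at little statistical cost. With the logistic loss it converges in direction to the max-margin predictor (Soudry et al., 2018). Its test error after $T$ steps on $n$ examples is $\widetilde O(1/(\gamma^2\min\{T,n\}))$ (Shamir, 2021; Schliserman and Koren, 2022, 2023).

Schliserman and Koren (2025) asked whether this survives when the model outputs $k$ scores, and pointed to the geometry of the loss. If the loss template is smooth in $L_p$, their risk bound has a factor $k^{2/p}$. For $p=2$ they gave a matching lower bound.

That result leaves open whether geometry can make GD need more data. In its hard instance all $k-1$ margins stay equal, so GD solves one binary problem whose loss is counted $k-1$ times. The bound concerns the value of a specially built surrogate, and the same factor $k$ appears in the smoothness of the objective. Can Euclidean geometry raise the *classification error* of GD, with a loss that is used in practice? If so, is the price the factor $k$ that uniform convergence predicts?

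In practice, Euclidean geometry arises when a loss is averaged over many outputs, such as tokens, pixels or tags. The average of $k$ cross-entropies is smooth in $L_\infty$ within each output and in $L_2$ across outputs. If every output has its own weights, GD splits into $k$ independent runs and there is no price. We study the general case, in which outputs may share weights. For exponentially tailed losses we prove that

$$\mathbb E\,\mathrm{err}(w_T)=\widetilde O\left(\frac1{\gamma^2T}+\frac{\min\{T/n,\ k^{1/3}\}}{\gamma^2n}\right),$$

where $\mathrm{err}$ is the fraction of misclassified outputs. We then show that GD on the cross-entropy attains the factor $k^{1/3}$. So geometry does cause overfitting, but at only the cube root of the predicted price.

The upper bound splits the influence of one example at a threshold $v$. Margin violations below $v$ cost $v/n$, by a perceptron argument. Violations above $v$ cost $k/(v^2n)$, by uniform convergence over trajectories. The two terms balance at $v=k^{1/3}$.

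In the lower bound, the margin constraints simulate a circuit that encodes the sample with a Reed–Muller code. Nearly every output of a test example decodes whether an example of its kind was seen, and errs if it was not.

### 1.1 Summary of Contributions

- Theorem 1 gives the $k^{1/3}$ upper bound for convex, smooth, monotone templates with any decay rate and any horizon. To our knowledge, no bound sublinear in $k$ was known for long horizons.
- Theorem 2 shows that the exponent is optimal for the cross-entropy. The lower bound holds after polynomially many steps, and also for the max-margin predictor.
- Theorem 3 shows that some separators with the full margin $\gamma$ fail with $k^{1-\varepsilon}$ examples. Hence Theorem 1 cannot be derived from low norm and low training loss alone.
- Theorem 4 shows that overfitting persists for binary outputs and the logistic loss, at sample size $k^{\Omega(1/\log\log k)}$. We do not determine the optimal dependence on $k$ for binary outputs.

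### 1.2 Additional related work

**GD on separable data.** Ravi et al. (2024) describe the implicit bias of multiclass GD using the templates of Wang and Scott (2024). Hanneke and Kontorovich (2026) prove the sharp high-probability bound for the max-margin classifier with one binary output. The term $T/n^2$ in our bound is the known stability estimate (Hardt et al., 2016; Lei and Ying, 2020; Schliserman and Koren, 2022). Controlling leave-one-out errors through the total weight of the examples is classical for support vector machines (Vapnik and Chervonenkis, 1974; Jaakkola and Haussler, 1999).

**Vector-valued and structured prediction.** Uniform bounds for many outputs come from vector contraction (Maurer, 2016; Cortes et al., 2016) or from $L_\infty$ covers (Zhang, 2002; Lei et al., 2019; Reeve and Kabán, 2020). In our setting, such covers give $\widetilde O(k/(\gamma^2n))$. Magen and Shamir (2023) and Schliserman and Koren (2024) prove lower bounds on uniform convergence using specially designed losses.

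**Overfitting in convex optimization.** Making a solution memorize the sample is a central idea of lower bounds in stochastic convex optimization (Feldman, 2016; Amir et al., 2021; Livni, 2024; Burla and Livni, 2026). Those works design the loss. Here the loss is the cross-entropy and only the data are designed.

**Codes and linear programs.** Briët et al. (2019) connected locally decodable codes (Katz and Trevisan, 2000) with failures of uniform convergence on the Boolean cube. We use the classical line decoder for Reed–Muller codes (Beaver and Feigenbaum, 1990; Chor et al., 1998) and the parity inequalities of LP decoding (Feldman et al., 2005). We also use the simulation of circuits by linear constraints (Dobkin et al., 1979) and two-level hashing (Fredman et al., 1984).

## 2 Problem Setup

An example is a pair $z=(x,y)$ with $k$ labels $y_j\in[V_j]$, where $2\le V_j\le V$. A model $w\in\mathbb R^d$ gives class $c$ of output $j$ the score $\langle w,\psi_j(x,c)\rangle$, for fixed feature maps $\psi_j$.

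Let $A_z$ be the matrix with one row $\psi_j(x,y_j)-\psi_j(x,c)$ for each $j$ and each $c\ne y_j$. The vector of *margins* $A_zw=(u_1,\dots,u_k)$ has one block per output. Any matrix with such blocks can arise, by giving the true classes the zero feature vector.

We write $\mathrm{err}(w,z)$ for the fraction of blocks that contain a nonpositive margin, and $\mathrm{err}(w)=\mathbb E_{z\sim\mathcal D}\,\mathrm{err}(w,z)$. Models are measured in the Euclidean norm $\|\cdot\|$, and margins in the norm

$$\|u\|_{2,\infty}=\Big(\frac1k\sum_{j=1}^k\|u_j\|_\infty^2\Big)^{1/2}.$$

All distributions below satisfy the following two assumptions.

**Assumption 1 (Scale).** Almost surely, $\|A_zw\|_{2,\infty}\le\|w\|$ for all $w$.

**Assumption 2 (Separability).** There is $w^*$ with $\|w^*\|\le1$ such that, almost surely, every entry of $A_zw^*$ is at least $\gamma>0$.

They imply that $\gamma\le1$ and that the rows of $A_z$ have norm at most $\sqrt k$.

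For example, suppose that output $j$ has its own matrix $W_j$ and scores $W_jx$, with $\|x\|\le1$. Assumption 1 then holds with $\|w\|^2=\frac2k\sum_j\|W_j\|_F^2$. Assumption 2 holds if each output has margin $\sqrt2\gamma$ in the sense of Schliserman and Koren (2025).

### 2.1 Loss Functions and Templates

The loss is $f(w,z)=\tilde\ell(A_zw)$, where $\tilde\ell$ is the *template*.

**Definition 1.** A template is *$(\beta,\rho)$-admissible* if:

- (a) it is nonnegative, convex, differentiable and nonincreasing in each coordinate;
- (b) $\tilde\ell(u')\le\tilde\ell(u)+\langle\nabla\tilde\ell(u),u'-u\rangle+\frac\beta2\|u'-u\|_{2,\infty}^2$ for all $u,u'$;
- (c) $\tilde\ell(r\mathbf 1)\le\rho(r)$ for all $r>0$;
- (d) $2\tilde\ell(u)$ is at least the fraction of blocks of $u$ with a nonpositive entry.

The main example is the cross-entropy,

$$\tilde\ell(u)=\frac1k\sum_{j=1}^k\log\Big(1+\sum_ce^{-u_j[c]}\Big).$$

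It is admissible with $\beta=1$ and $\rho(r)=Ve^{-r}$. For (b), note that each summand has Hessian $\operatorname{diag}(p)-pp^\top$ with $p\ge0$ and $\|p\|_1\le1$.

By Assumption 1, $f(\cdot,z)$ is convex and $\beta$-smooth. Since it is also nonnegative,

$$\|\nabla f(w,z)\|^2\le2\beta f(w,z),\qquad f(w',z)\le2f(w,z)+\beta\|w-w'\|^2.\tag{1}$$

### 2.2 Unregularized Gradient Descent

Given an i.i.d. sample $S=(z_1,\dots,z_n)$, let $\widehat L(w)=\frac1n\sum_{i=1}^nf(w,z_i)$. GD starts at $w_0=0$ and iterates

$$w_{t+1}=w_t-\eta\nabla\widehat L(w_t),\qquad\eta=\frac1{2\beta}.$$

We write $\Lambda=\log(5nkVT)$, and $\widetilde O$ hides powers of $\Lambda$.

## 3 Error Bounds for GD with Shared Weights

**Theorem 1.** Let the template be $(\beta,\rho)$-admissible. Let $n,T\ge1$, and let $r>0$ satisfy $\rho(r)\le\beta r^2/T$. Then

$$\mathbb E\,\mathrm{err}(w_T)=O\left(\frac{\beta r^2}{\gamma^2T}+\frac1{\gamma^2n}\min\Big\{\frac{\beta r^2T}n,\ \ \beta r^2+(\beta r^2\Lambda)^{2/3}k^{1/3}\Big\}\right).$$

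The proof uses three lemmas, which are proved in Appendix A. Let $z_{n+1}$ be a fresh example. Let $w_t^+$ be the iterates of GD, with the same initialization and step size, on

$$\widehat L^+(w)=\frac1n\sum_{i=1}^{n+1}f(w,z_i).$$

These iterates are symmetric in the $n+1$ examples. Put $B=r/\gamma$ and $\Delta_t=w_t^+-w_t$.

### 3.1 Stability with Shifted Margins

We begin with standard properties of the trajectory.

**Lemma 1.** The values $\widehat L(w_t)$ are nonincreasing, and

$$\|w_T\|\le3B,\qquad\sum_{t=0}^T\widehat L(w_t)\le9\beta B^2,\qquad\sum_{t<T}\|w_{t+1}-w_t\|\le3B\sqrt{\Lambda}.$$

The same statements hold for $w_t^+$ and $\widehat L^+$.

For $v\ge0$, define the shifted loss $f^v(w,z)=\tilde\ell(A_zw+v\mathbf 1)$, which raises every margin by $v$. For a path $\mathbf w=(w_0,\dots,w_{T-1})$, let

$$\Psi_v(\mathbf w,z)=\min\Big\{1,\ \frac1n\sum_{t<T}f^v(w_t,z)\Big\}.$$

The next lemma bounds the influence of $z_{n+1}$ by its shifted loss along the run that never saw it. The cost of the shift is linear in $v$.

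**Lemma 2.** Let $\mathbf w$ be the path of GD on $\widehat L$. For every $v\ge0$,

$$\mathbb E\min\{1,\beta\|\Delta_T\|^2\}\le\mathbb E\,\Psi_v(\mathbf w,z_{n+1})+\frac{6\beta Bv}{\gamma n}.$$

In addition, $\mathbb E\,\beta\|\Delta_T\|^2\le5\beta B^2T/n^2$.

### 3.2 Uniform Convergence over Trajectories

The function $\Psi_v$ depends on the whole path, so a cover of the ball containing the iterates is not enough. Paths of length $\Gamma$, however, can be covered almost as cheaply as points of norm $\Gamma$.

**Lemma 3.** Let $\mathbf w$ be a path, chosen as a function of $S$, that starts at $0$ and has length at most $\Gamma$. For every $v>0$,

$$\mathbb E\,\Psi_v(\mathbf w,z_{n+1})\le\frac2n\sum_{i=1}^n\mathbb E\,\Psi_0(\mathbf w,z_i)+\frac{9k\Gamma^2\Lambda}{v^2n}.$$

### 3.3 Proof of Theorem 1

The error is at most $1$, so Definition 1(d) and (1) give

$$\mathrm{err}(w_T,z_{n+1})\le4f(w_T^+,z_{n+1})+2\min\{1,\beta\|\Delta_T\|^2\}.$$

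By symmetry and Lemma 1,

$$\mathbb Ef(w_T^+,z_{n+1})\le\mathbb E\widehat L^+(w_T^+)\le9\beta B^2/T.$$

The second part of Lemma 2 now gives the first term of the minimum.

For the second term, Lemma 1 gives

$$\frac1n\sum_{i=1}^n\Psi_0(\mathbf w,z_i)\le\frac1n\sum_{t<T}\widehat L(w_t)\le\frac{9\beta B^2}n.$$

Combine Lemma 2 with Lemma 3 for $\Gamma=3B\sqrt\Lambda$, and substitute $B=r/\gamma$:

$$\mathbb E\min\{1,\beta\|\Delta_T\|^2\}\le\frac1{\gamma^2n}\Big(18\beta r^2+6\beta rv+\frac{81kr^2\Lambda^2}{v^2}\Big).$$

The choice $v=(kr\Lambda^2/\beta)^{1/3}$ completes the proof. ∎

## 4 Tightness for the Cross-Entropy

In this section the loss is the cross-entropy and $\eta=1/2$.

**Theorem 2.** There is an absolute constant $C$ such that the following holds for all large $k$ and all $1\le n\le k^{1/3}/\log^Ck$. There is a distribution with $k$ outputs, $\log V=O(\log^2k)$ and $\gamma=\Omega(\log^{-4}k)$ such that, with probability at least $0.99$ over a sample of size $n$,

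$$\mathrm{err}(w_T)\ge0.98\qquad\text{for all }T\ge k^3.$$

On the same event, the max-margin predictor has error at least $0.98$.

Other large-margin separators can be worse still.

**Theorem 3.** Fix $\varepsilon\in(0,1)$. For all large $k$ there is a distribution with $k$ outputs, with $\log V$ and $1/\gamma$ at most $\log^{O(1/\varepsilon)}k$, and with the following property. For every sample of size $n\le k^{1-\varepsilon}$, some $w$ with $\|w\|\le1$ has all training margins at least $\gamma$ and $\mathrm{err}(w)\ge0.99$.

The obstacle to such results is Assumption 1. It requires the outputs of an example to read $w$ evenly, and yet nearly all of them must detect whether that example was seen. Locally decodable codes provide exactly this. To control GD, we also need an efficient circuit for the code.

**Definition 2.** An *$(N,q)$-encoder* is a circuit with layers $0,\dots,m$, where $N=D^m$ and $2\le D\le q$, such that:

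- Layer $0$ consists of $N$ input bits. Each node of layer $l\ge1$ is the XOR of at most $D$ nodes of layer $l-1$. There is at most one path from any input to any node.
- Let $K$ be the size of layer $m$. Each input $b$ has a list of $K$ *checks*. A check is a $q$-tuple of nodes of layer $m$ whose XOR always equals input $b$. Each node occurs at most $q$ times in the list.

Let $s_0=N$. For $l\ge1$, let $s_l$ be the size of layer $l$ plus the product of the size and the maximal fan-out of layer $l-1$. The *cost* of the encoder is $\mathcal C=\max_l(N/D^l)^2s_l$.

**Lemma 4.** Let $Q$ be a power of two, let $2\le D<Q$, and let $m\ge1$ satisfy $m(D-1)\le Q-2$. There is an $(N,Q-1)$-encoder with $N=D^m$ and $K=Q^m$. If $Q=D^2$, its cost is at most $2Q^3N^3$.

**Lemma 5.** Take an $(N,q)$-encoder of cost $\mathcal C$, and put $\lambda=q+\lceil\log_2N\rceil$. Let $1\le n\le N/100$ and $k\ge\lambda^{20}\mathcal C$. There is a distribution with $k$ outputs, $V\le2^q+1$ and $\gamma=\Omega(\lambda^{-2})$ such that, with probability at least $0.99$, some $\bar w$ satisfies:

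- (a) All its training margins are at least $1$, and $1\le\|\bar w\|=O(\lambda^2)$.
- (b) $\widehat L(r\bar w)\le2\lambda e^{-r}$ for all $r\ge\log(2\lambda)$.
- (c) Every $w$ with $\|w\|\le10\|\bar w\|$ whose training margins are all at least $1$ has $\mathrm{err}(w)\ge0.98$.

**Lemma 6.** Let $k$ be large, $n\le k^{1/3}$ and $1\le\lambda\le\log^3k$. Suppose that $\bar w$ satisfies (a) and (b). Then for every $T\ge k^3$, some positive multiple of $w_T$ has norm at most $9\|\bar w\|$ and all training margins at least $1$.

The proofs of these lemmas and of Theorem 3 are in Appendix B.

Here is the idea of Lemma 5. Each example falls into one of $N$ buckets. The correct classifier has a large norm, and the only cheaper way to fit the sample is to activate a system of linear constraints. These constraints mark the occupied buckets and evaluate the encoder on the marks. An encoded bit accumulates about $N$ errors, so about $N$ constraints must be enforced to precision $1/N$. Assumption 1 permits this once $k\gtrsim N\cdot N^2$.

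**Proof of Theorem 2.** Let $D$ be the least power of two with $D\ge\log_2k$, and let $Q=D^2$. Let $m$ be minimal with $N=D^m\ge100n$. Then $N\le100nD\le k$, so $m\le D$ and $m(D-1)\le Q-2$.

Lemma 4 gives an encoder with $\lambda=O(\log^2k)$ and cost at most $2Q^3(100nD)^3$. For $C$ large enough, $k\ge\lambda^{20}\mathcal C$, so Lemma 5 applies. The error is invariant under positive scaling, so Lemma 6 and part (c) give the claim for GD.

The max-margin predictor is the shortest vector whose training margins are all at least $1$. Its norm is at most $\|\bar w\|$, so (c) applies to it too. ∎

**Remark 1 (The number of classes).** The large outputs in the construction have a short description. Their wrong classes are the bit strings of length $O(\log^2k)$ with a given parity, and the score is additive over the bits. Each such output is a linear-chain conditional random field (Lafferty et al., 2001) with a constant number of states. Its loss can be evaluated in $O(\log^2k)$ operations.

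**Remark 2 (Dependence on $n$).** The distribution in Theorem 2 uses the exact value of $n$. For the max-margin predictor, a dependence on $n$ is unavoidable. Let $\hat w_n$ be this predictor on the first $n$ examples of an i.i.d. sequence. It is the projection of $0$ onto a convex set that contains $\hat w_{n+1}$, so

$$\|\hat w_{n+1}\|^2-\|\hat w_n\|^2\ge\|\hat w_{n+1}-\hat w_n\|^2\ge\mathrm{err}(\hat w_n,z_{n+1}).$$

The last step is Assumption 1. Hence $\sum_n\mathbb E\,\mathrm{err}(\hat w_n)\le\gamma^{-2}$, and any one distribution is hard for only a few sample sizes.

## 5 Examples

### 5.1 The cross-entropy loss

Taking $r=\Lambda$ in Theorem 1 gives the following.

**Corollary 1.** For the cross-entropy with $\eta=1/2$,

$$\mathbb E\,\mathrm{err}(w_T)=O\left(\frac{\Lambda^2}{\gamma^2}\Big(\frac1T+\frac{\min\{T/n,\ k^{1/3}\}}n\Big)\right).$$

On the distribution of Theorem 2, the same run therefore has expected error $\widetilde O(1/n)$ at step $n$ and, with high probability, error at least $0.98$ from step $k^3$ on.

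When $1/\gamma$, $\log V$ and $\log T$ are polylogarithmic in $k$, the worst-case sample size for a small constant error is as follows.

| Predictor | Sample size |
|---|---|
| GD stopped at $T=n$ | $\operatorname{polylog}k$ |
| GD with $T\ge k^3$ | $\widetilde\Theta(k^{1/3})$ |
| An arbitrary separator with margin $\gamma$ | at least $k^{1-\varepsilon}$, for every fixed $\varepsilon>0$ |

### 5.2 Multi-label logistic regression

For $V=2$, the loss is the average of $k$ logistic losses, and Corollary 1 still applies. The next result, proved in Appendix C, shows that its factor $k^{1/3}$ cannot be replaced by a polylogarithm.

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $k$. There are $n\ge k^{c/\log\log k}$ and a distribution with $k$ binary outputs and $\gamma=\Omega(\log^{-2}k)$ such that, with probability at least $0.99$, GD on the logistic loss has $\mathrm{err}(w_T)\ge n^{-\varepsilon}$ for all $T\ge k^3$.

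## References

- Amir, Koren, Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- Beaver, Feigenbaum (1990). Hiding instances in multioracle queries. STACS.
- Briët, Dvir, Gopi (2019). Outlaw distributions and locally decodable codes. Theory of Computing.
- Burla, Livni (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Chor, Goldreich, Kushilevitz, Sudan (1998). Private information retrieval. JACM.
- Cortes, Kuznetsov, Mohri, Yang (2016). Structured prediction theory based on factor graph complexity. NeurIPS.
- Dobkin, Lipton, Reiss (1979). Linear programming is log-space hard for P. Inf. Process. Lett.
- Feldman, J., Wainwright, Karger (2005). Using linear programming to decode binary linear codes. IEEE Trans. Inf. Theory.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
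- Fredman, Komlós, Szemerédi (1984). Storing a sparse table with O(1) worst case access time. JACM.
- Hanneke, Kontorovich (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
- Hardt, Recht, Singer (2016). Train faster, generalize better. ICML.
- Jaakkola, Haussler (1999). Probabilistic kernel regression models. AISTATS.
- Katz, Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. STOC.
- Lafferty, McCallum, Pereira (2001). Conditional random fields. ICML.
- Lei, Dogan, Zhou, Kloft (2019). Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inf. Theory.
- Lei, Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML.
- Livni (2024). The sample complexity of gradient descent in stochastic convex optimization. NeurIPS.
- Magen, Shamir (2023). Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS.
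- Maurer (2016). A vector-contraction inequality for Rademacher complexities. ALT.
- Ravi, Scott, Soudry, Wang (2024). The implicit bias of gradient descent on separable multiclass data. NeurIPS.
- Reeve, Kabán (2020). Optimistic bounds for multi-output prediction. arXiv:2002.09769.
- Schliserman, Koren (2022). Stability vs implicit bias of gradient methods on separable data and beyond. COLT.
- Schliserman, Koren (2023). Tight risk bounds for gradient descent on separable data. arXiv:2303.01135.
- Schliserman, Koren (2024). Complexity of vector-valued prediction. arXiv:2412.04274.
- Schliserman, Koren (2025). Multiclass loss geometry matters for generalization of gradient descent in separable classification. arXiv:2505.22359.
- Shamir (2021). Gradient methods never overfit on separable data. JMLR.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. JMLR.
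- Vapnik, Chervonenkis (1974). Theory of Pattern Recognition. Nauka.
- Wang, Scott (2024). Unified binary and multiclass margin-based classification. JMLR.
- Zhang (2002). Covering number bounds of certain regularized linear function classes. JMLR.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $F$ be $\widehat L$ or $\widehat L^+$, and write $w_t$ for its iterates. The function $F$ is convex and $2\beta$-smooth, so the descent lemma gives

$$\beta\|w_{t+1}-w_t\|^2\le F(w_t)-F(w_{t+1}).\tag{2}$$

In particular, $F(w_t)$ is nonincreasing. For any $u$, expand the square and use convexity and (2):

$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2+\big(F(u)-F(w_{t+1})\big)/\beta.$$

Summing over $t$ gives

$$\|w_T-u\|^2+\frac1\beta\sum_{t=1}^TF(w_t)\le\|u\|^2+\frac T\beta F(u).\tag{3}$$

Take $u=Bw^*$. Its margins are at least $r$, so $f(u,z)\le\rho(r)\le\beta B^2/T$. The right side of (3) is then at most $3B^2$. Hence $\|w_T\|\le3B$ and $\sum_{t=1}^TF(w_t)\le3\beta B^2$.

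By (1), $f(0,z)\le3\beta B^2$, so $F(w_0)\le6\beta B^2$. This proves the second bound.

Finally, (2) and summation by parts give

$$\sum_{t<T}(t+1)\|w_{t+1}-w_t\|^2\le\frac1\beta\sum_{t<T}F(w_t)\le9B^2.$$

Since $\sum_{t<T}1/(t+1)\le\Lambda$, the third bound follows from Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Write $z=z_{n+1}$, $g_t=\nabla f(w_t^+,z)$ and $d_t=\nabla\widehat L(w_t^+)-\nabla\widehat L(w_t)$. Then $\Delta_{t+1}=\Delta_t-\eta d_t-\frac\eta ng_t$, so

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\langle d_t,\Delta_t\rangle+2\eta^2\|d_t\|^2-\frac{2\eta}n\langle g_t,\Delta_t\rangle+\frac{2\eta^2}{n^2}\|g_t\|^2.$$

By cocoercivity, $\langle d_t,\Delta_t\rangle\ge\|d_t\|^2/\beta$, so the two terms with $d_t$ have a nonpositive sum. By (1), the last term is at most $\frac{2\eta}nf(w_t^+,z)$.

Let $G(w,z)=\|\nabla\tilde\ell(A_zw)\|_1$, $u^+=A_zw_t^+$ and $u=A_zw_t$. The template is convex and its gradient has nonpositive entries. Therefore

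$$\begin{aligned}-\langle g_t,\Delta_t\rangle&=\langle\nabla\tilde\ell(u^+),\,u+v\mathbf 1-u^+\rangle+vG(w_t^+,z)\\&\le f^v(w_t,z)-f(w_t^+,z)+vG(w_t^+,z).\end{aligned}$$

The terms $f(w_t^+,z)$ cancel. Summing over $t$ and using $2\eta\beta=1$ gives

$$\beta\|\Delta_T\|^2\le\frac1n\sum_{t<T}f^v(w_t,z)+\frac vn\sum_{t<T}G(w_t^+,z).\tag{4}$$

By separability, $-\langle\nabla f(w,z_i),w^*\rangle\ge\gamma G(w,z_i)$. Thus

$$3B\ge\langle w_T^+,w^*\rangle\ge\frac{\eta\gamma}n\sum_{i=1}^{n+1}\sum_{t<T}G(w_t^+,z_i).$$

By symmetry, $\mathbb E\sum_{t<T}G(w_t^+,z)\le6\beta B/\gamma$. The first claim now follows from (4), since $\min\{1,a+b\}\le\min\{1,a\}+b$ for $b\ge0$.

For the second claim, a gradient step on $\widehat L$ is nonexpansive, so $\|\Delta_T\|\le\frac\eta n\sum_{t<T}\|g_t\|$. By Cauchy–Schwarz and (1),

$$\beta\|\Delta_T\|^2\le\frac T{2n^2}\sum_{t<T}f(w_t^+,z).$$

By symmetry and Lemma 1, the sum has expectation at most $9\beta B^2$. ∎

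**Proof of Lemma 3.** Draw an independent sample $z_1',\dots,z_n'$. Let $\mathcal A$ be the set of rows of the matrices $A_z$ in the two samples. It has at most $2nkV$ elements, each of norm at most $\sqrt k$.

*A cover of the paths.* We adapt the perceptron construction of covers (Zhang, 2002) to a moving target. Start with $\tilde w=0$. For $t=0,\dots,T-1$, as long as some $a\in\pm\mathcal A$ has $\langle a,w_t-\tilde w\rangle>v/2$, add $\frac v{2k}a$ to $\tilde w$. When no such $a$ remains, set $\tilde w_t=\tilde w$.

Each update decreases the squared distance to the target by at least $v^2/(4k)$. This distance never exceeds the length $\Gamma_t$ that the target has traveled. So a move of the target raises the squared distance by at most $\Gamma_{t+1}^2-\Gamma_t^2$. It follows that there are at most $4k\Gamma^2/v^2$ updates in total.

An update is specified by a time, a row and a sign. Hence $\tilde{\mathbf w}$ lies in a set $\mathcal N$ that depends only on $\mathcal A$ and satisfies $\log|\mathcal N|\le4k\Gamma^2\Lambda/v^2$. By monotonicity of the template, every $z$ in the two samples satisfies

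$$\Psi_v(\mathbf w,z)\le\Psi_{v/2}(\tilde{\mathbf w},z)\le\Psi_0(\mathbf w,z).$$

*Symmetrization.* Let $h$ range over the functions $\Psi_{v/2}(\tilde{\mathbf w},\cdot)$ with $\tilde{\mathbf w}\in\mathcal N$. It suffices to bound

$$\frac1n\,\mathbb E\max_h\sum_{i=1}^n\big(h(z_i')-2h(z_i)\big).$$

Swap each pair $(z_i,z_i')$ independently at random. This changes neither the distribution nor $\mathcal N$. Given the pairs, the $i$-th summand is $-\frac12(a+b)\pm\frac32(a-b)$ with a uniform sign, where $a,b\in[0,1]$.

Its moment generating function at $\mu=4/9$ is at most

$$\exp\Big(-\frac\mu2(a+b)+\frac{9\mu^2}8(a-b)^2\Big)\le1.$$

The expected maximum is therefore at most $\frac94\log|\mathcal N|$, which proves the lemma. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** Let $\mathbb F$ be the field with $Q$ elements. Fix a set $I\subset\mathbb F$ of size $D$, and an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$. Index the inputs by $I^m$. Let $P$ be the polynomial of degree less than $D$ in each variable that agrees with the input bits on $I^m$.

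*Checks.* The top layer has one node for each $\xi\in\mathbb F^m$, with value $\tau(P(\xi))$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. Since $\deg P\le Q-2$, every $b$ and $\xi$ satisfy

$$\tau(P(b))=\bigoplus_{\mu\in\mathbb F\setminus\{0\}}\tau(P(b+\mu\xi)).\tag{5}$$

For fixed $b$, these are $Q^m$ checks, and each top node occurs in them exactly $Q-1$ times.

*Circuit.* For $1\le l\le m$, layer $l$ has nodes $(\xi,\alpha)$ with $\xi\in\mathbb F^l\times I^{m-l}$ and $\alpha\in\mathbb F$. The value of such a node is $\tau(\alpha P(\xi))$. In layer $m$ we keep only $\alpha=1$.

Let $\xi^a$ be $\xi$ with its $l$-th coordinate replaced by $a\in I$, and let $\mathcal L_a$ be the Lagrange polynomials of $I$. Then

$$\tau(\alpha P(\xi))=\bigoplus_{a\in I}\tau\big(\alpha\mathcal L_a(\xi_l)P(\xi^a)\big).$$

For $l\ge2$, each term is a node of layer $l-1$. For $l=1$, each term is an input bit or is identically zero, and the zero terms are dropped. All inputs below the term $a$ have $l$-th coordinate $a$, so paths are unique.

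Every fan-out is at most $Q^2$. If $Q=D^2$, layer $l$ has at most $QND^l$ nodes. Hence $s_l\le2Q^3ND^l$, and the bound on the cost follows. ∎

**Proof of Lemma 5.** Note that $\lambda\ge9$, $N\le2^\lambda$, $m\le\lambda$ and $\mathcal C\ge\max\{N^3,K\}$.

*Step 1: the distribution.* An example consists of a uniform bucket $b\in[N]$ and independent uniform tags $g_1,\dots,g_\lambda\in[\lambda^3]$. We identify the buckets with the inputs of the encoder.

The coordinates of $w$ form the following groups:

- two singletons $\theta$ and $s$;
- the counts $c_b$, for $b\in[N]$;
- the table entries $\phi_{b,h,g}$, for $b\in[N]$, $h\in[\lambda]$ and $g\in[\lambda^3]$;
- for each layer of the encoder, one group with a variable $\chi_\nu$ for each node $\nu$ in that layer.

Let $|w|^2$ be the sum, over the groups, of the mean square of the group. We set $\|w\|=C_1\lambda|w|$ for an absolute constant $C_1\ge1$ fixed in Step 2. After rescaling coordinates this is the standard Euclidean norm, and GD runs in the rescaled coordinates.

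An output is specified by a *gain* $\kappa\ge1$ and one linear form $F$ for each wrong class. The margin against that class is

$$\theta+\frac s{40\lambda}+\kappa F(w).$$

There are three kinds of outputs. Put $\kappa_0=\lambda^6N$.

**Counting outputs** have gain $\kappa_0$ and a single form each. Every example has the following forms, for all $b'$, $h$ and $g$:

$$0,\qquad\phi_{b',h,g},\qquad c_{b'}-\sum_{g'}\phi_{b',h,g'},\qquad c_{b'}-\chi_{b'},\qquad\frac1N\Big(n\theta-\sum_{b''}c_{b''}\Big).\tag{6}$$

The example $(b,g_1,\dots,g_\lambda)$ also has the forms

$$\chi_b-\theta,\qquad\phi_{b,h,g_h}-\theta\quad(h\in[\lambda]).\tag{7}$$

For a tuple of nodes $(\nu_1,\dots,\nu_a)$ and a pattern $\pi\in\{0,1\}^a$, define

$$F_\pi(w)=\sum_{i:\pi_i=0}\chi_{\nu_i}+\sum_{i:\pi_i=1}(\theta-\chi_{\nu_i})-\theta.$$

When $\theta=1$ and the $\chi_{\nu_i}$ are bits, this is their Hamming distance from $\pi$, minus one.

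**Gate outputs** are common to all examples. There is one for each node in each layer $l\ge1$, with gain $\kappa_0/D^l$. Its tuple consists of the node and the nodes that feed it. Its forms are the $F_\pi$ with $\pi$ of odd parity.

The two kinds so far comprise at most $5\lambda^4N+m\mathcal C\le k/100$ outputs.

**Check outputs** fill the remaining positions and have gain $4$. Each uses a check of the example's bucket, and no check is used more than $2k/K$ times. Its forms are the $F_\pi$ with $\pi$ of even parity.

Every output has at most $2^q$ wrong classes.

*Step 2: the assumptions.* We bound the sum over outputs of $\kappa^2\max_FF(w)^2$.

The last form in (6) has absolute value at most $2|w|$. Every other counting form has at most $\lambda^3+1$ nonzero coefficients, all equal to $\pm1$. Each variable occurs in at most $\lambda+1$ of these forms, and the groups involved have size at most $\lambda^4N$. So the counting outputs contribute

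$$O(\kappa_0^2\lambda^8N)|w|^2=O(\lambda^{20}N^3)|w|^2.$$

Every tuple has length at most $\lambda$, so

$$\max_\pi F_\pi(w)^2\le2\lambda\sum_i\chi_{\nu_i}^2+2\lambda^2\theta^2.$$

Summing this over the gates of layer $l$ gives at most $4\lambda^2s_l|w|^2$. With their gains, all gates together contribute at most $4\lambda^{15}\mathcal C|w|^2$.

Summing it over the $K$ checks of a bucket gives at most $4\lambda^2K|w|^2$. So the check outputs contribute $O(k\lambda^2)|w|^2$.

Since $k\ge\lambda^{20}\mathcal C$, we obtain $\|A_zw\|_{2,\infty}=O(\lambda)|w|$. This is Assumption 1 for a suitable $C_1$.

Consider the vector with $s=40\lambda$ and all other coordinates zero. Its margins equal $1$ on every example, and its norm is $40C_1\lambda^2$. This gives Assumption 2 with $\gamma=\Omega(\lambda^{-2})$.

*Step 3: the good event.* Let $n_b$ be the number of training examples in bucket $b$. We condition on the following event. For every $b$, we have $n_b<\lambda$, and there is an $h$ for which the tags $g_h$ of the examples in bucket $b$ are distinct.

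For a given bucket, $\Pr(n_b\ge\lambda)\le(n/N)^\lambda\le100^{-\lambda}$. If $n_b<\lambda$, each $h$ fails independently with probability at most $1/(2\lambda)$. Hence the event fails with probability at most

$$N\big(100^{-\lambda}+(2\lambda)^{-\lambda}\big)<0.01.$$

*Step 4: parts (a) and (b).* Evaluate the encoder on the bits $\mathbf 1[n_b>0]$, and let $\bar\chi_\nu$ be the value of node $\nu$. Define $\bar w$ by $\theta=1$, $s=0$, $c_b=n_b$ and $\chi_\nu=\bar\chi_\nu$. Let $\phi_{b,h,g}$ indicate whether some training example in bucket $b$ has $g_h=g$.

All counting forms of the training examples are nonnegative at $\bar w$. Every gate tuple has even parity, and every check of an occupied bucket has odd parity. So all the parity forms are nonnegative too. Moreover,

$$1\le|\bar w|^2\le\lambda^2+m+3\le4\lambda^2.$$

This proves (a).

In a gate or check output of a training example, a wrong class at Hamming distance $i\ge1$ from the node values has margin at least $i$. There are at most $\lambda^i$ such classes. The loss of this output at $r\bar w$ is therefore at most $\sum_{i\ge1}(\lambda e^{-r})^i\le2\lambda e^{-r}$. A counting output has loss at most $e^{-r}$. This proves (b).

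*Step 5: part (c).* Let $w$ be as in (c). Then $|w|\le20\lambda$, so $|s|/(40\lambda)\le1/2$. The zero form in (6) now gives $\theta\ge1/2$. Every training form with gain $\kappa$ satisfies $\kappa F(w)\ge-\theta$.

Divide $w$ by $\theta$, which does not change its error. We may then assume that

$$\theta=1,\qquad\theta+\frac s{40\lambda}\le2,\qquad F(w)\ge-\frac1\kappa\ \text{ for all training forms.}$$

Put $\delta=1/\kappa_0$. Define the signed error of a node by $e_\nu=\chi_\nu$ if $\bar\chi_\nu=0$, and by $e_\nu=1-\chi_\nu$ otherwise.

First consider the inputs. For bucket $b$, take the index $h$ from Step 3. By (7), $n_b$ distinct entries $\phi_{b,h,g}$ are at least $1-\delta$. By (6), the others are at least $-\delta$, and $c_b$ is at least the sum of the entries minus $\delta$. Hence

$$d_b:=c_b-n_b+(\lambda^3+1)\delta\ge0.$$

The last form in (6) gives $\sum_bc_b\le n+N\delta$. Since $\sum_bn_b=n$, we get $\sum_bd_b\le(\lambda^3+2)N\delta$.

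For an empty bucket, $e_b\le c_b+\delta\le d_b$. For an occupied bucket, (7) gives $e_b\le\delta$. Therefore

$$\sum_b\max\{e_b,0\}\le(\lambda^3+3)N\delta.\tag{8}$$

Next consider a node $\nu$ in layer $l\ge1$. Let $\pi$ list the values $\bar\chi$ on its gate tuple, with the bit of $\nu$ flipped. This pattern is odd, and $F_\pi(w)=\sum_{\nu'}e_{\nu'}-e_\nu$, where $\nu'$ ranges over the nodes that feed $\nu$. Thus

$$e_\nu\le\sum_{\nu'}e_{\nu'}+D^l\delta.$$

Unroll this inequality from a top node $\nu$. Each input appears at most once, and nodes of layer $l$ appear at most $D^{m-l}$ times in total. By (8),

$$e_\nu\le(\lambda^3+3+m)N\delta\le2\lambda^{-3}.$$

Finally, take a fresh example whose bucket is empty, and any of its check outputs. The values $\bar\chi$ on the check have even parity, so they form the pattern $\pi$ of a wrong class. For this class,

$$F_\pi(w)=\sum_ie_{\nu_i}-1\le2\lambda^{-2}-1\le-3/4.$$

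Its margin is at most $2-3<0$. So every check output is misclassified.

Check outputs make up at least $0.99$ of all outputs. A fresh bucket is empty with probability at least $0.99$. Hence $\mathrm{err}(w)\ge0.98$. ∎

**Proof of Lemma 6.** Put $r=\log(2\lambda T)$, so that $r\le\frac32\log T$ and $\widehat L(r\bar w)\le1/T$. Apply (3) with $u=r\bar w$ and $\beta=1$. Since $\widehat L(w_t)$ is nonincreasing,

$$\|w_T-r\bar w\|^2+T\widehat L(w_T)\le r^2\|\bar w\|^2+1\le2r^2\|\bar w\|^2.$$

In particular, $\|w_T\|\le3r\|\bar w\|$.

We have $nk\le T^{4/9}$, and $r\|\bar w\|$ is polylogarithmic in $T$. For large $k$, every training margin $u$ of $w_T$ therefore satisfies

$$\log(1+e^{-u})\le nk\,\widehat L(w_T)\le2r^2\|\bar w\|^2T^{-5/9}\le\tfrac12T^{-1/2}.$$

It follows that $e^{-u}\le T^{-1/2}$, so $u\ge r/3$. The vector $3w_T/r$ has the required properties. ∎

**Proof of Theorem 3.** Let $D_0$ be the least power of two with $D_0\ge\log_2k$, and let $a=\lceil2/\varepsilon\rceil$. Apply Lemma 4 with

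$$D=D_0^a,\qquad Q=D_0^{a+1},\qquad m=\lfloor\log_Qk\rfloor\le D_0.$$

Then $k/Q<K\le k$. For large $k$, we have $N=K^{a/(a+1)}\ge100k^{1-\varepsilon}$.

We simplify the construction of Lemma 5. Keep only $\theta$, $s$ and the top-layer variables. An example is a uniform bucket. All its $k$ outputs are check outputs, now with margins $s+2F_\pi(w)$. The estimate for check outputs in Step 2 gives Assumption 1 with $\|w\|=C_1\lambda|w|$.

Put $\gamma=1/(2C_1\lambda)$. The vector with $s=1$ and all other coordinates zero has all margins equal to $1$ and norm at most $1/\gamma$. This gives Assumption 2.

Given a sample, set $s=\theta=1$ and $\chi_\nu=\bar\chi_\nu$. This vector has norm at most $\sqrt3C_1\lambda\le1/\gamma$, and its training margins are at least $1$. On an empty bucket, every output has a margin equal to $-1$. So its error is at least $1-n/N\ge0.99$. Multiplying it by $\gamma$ completes the proof. ∎

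## C Proofs for Section 5

**Proof of Theorem 4.** We use a code with fewer queries and then split the outputs into binary ones.

*The encoder.* Let $Q$ be a large power of two. Put

$$q=Q-1,\qquad a=\lceil4/\varepsilon\rceil,\qquad M=2^a,\qquad N=M^{Q-2}.$$

Index the input bits $\sigma_b$ by $b\in[M]^{Q-2}$. Over the field with $Q$ elements, define

$$P(\xi)=\sum_b\sigma_b\prod_{i=1}^{Q-2}\xi_{i,b_i}.$$

This polynomial has degree at most $Q-2$. Its value at the indicator vector of $\{(i,b_i)\}_i$ is $\sigma_b$. So (5), applied at that point, gives checks on the $K=Q^{M(Q-2)}$ bits $\tau(P(\xi))$.

Each of these bits is the XOR of a subset of the inputs. Compute it with its own complete binary tree, omitting the unused inputs. This gives an $(N,q)$-encoder with $D=2$ and cost at most $2KN^3$.

*Binary outputs.* Apply Lemma 5 with $n=\lfloor N/100\rfloor$ and $k'=2\lambda^{20}KN^3$ outputs. Replace each output by exactly $2^q$ binary outputs that list all its margins, with repetitions if needed. There are now $k=2^qk'$ outputs.

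This operation does not increase $\|A_zw\|_{2,\infty}$, and it preserves the set of margins. So both assumptions and part (a) of Lemma 5 remain valid. Part (b) holds because $\widehat L(r\bar w)\le e^{-r}$. Each misclassified output yields at least one misclassified binary output, so part (c) holds with error $0.98\cdot2^{-q}$.

*Parameters.* We have $n\le k^{1/3}$ and $\lambda=O(\log k)$, so $\gamma=\Omega(\log^{-2}k)$. For large $Q$, Lemma 6 gives

$$\mathrm{err}(w_T)\ge0.98\cdot2^{-q}\ge n^{-\varepsilon}\qquad\text{for all }T\ge k^3.$$

Finally, $\log n=\Theta_\varepsilon(Q)$ and $\log k=\Theta_\varepsilon(Q\log Q)$. Hence $n\ge k^{c/\log\log k}$ for some $c=c(\varepsilon)>0$. ∎
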